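# ON THE SPACES IN WHICH THE HYPERBOLOID APPROXIMATION PROCEDURE IS A DESCENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

The Hyperboloid Approximation Procedure (HAP) moves all the new facilities of a multifacility location problem at once, each to a weighted center of gravity of its neighbors. In 1993, Rosen and Xue showed that in Euclidean space it is a convergent descent algorithm. Since the problem and the procedure can both be written with distances alone, we ask in which spaces their results hold. For each fixed perturbation $\epsilon>0$, we prove that the HAP is a descent algorithm in a complete geodesic space if and only if that space is CAT(0). In a complete CAT(0) space, it converges linearly on every fully chained instance. In every finite-dimensional normed space that is not Euclidean, it can stop or cycle at nonoptimal points. For small $\epsilon$, it can also stop at a nonoptimal point in every complete Riemannian manifold and every finite network that is not CAT(0).

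---

The multifacility location problem asks for positions of several new facilities that minimize a weighted sum of their distances to one another and to given existing facilities. It is studied in Euclidean space, under other norms, on the sphere and on networks. The following formulation covers all these cases.

Let $X$ be a metric space, and write $|pq|$ for the distance between $p$ and $q$. Let $a_1,\ldots,a_m\in X$ be the existing facilities. We extend every configuration $x=(x_1,\ldots,x_n)\in X^n$ of new facilities by setting $x_{n+i}=a_i$. Let $v_{jk}=v_{kj}\ge0$ be weights, with $v_{jk}=0$ if $j=k$ or if both indices exceed $n$. For $\epsilon>0$, the perturbed problem is to minimize

$$f(x)=\sum_{j<k}v_{jk}\,h(x_j,x_k),\qquad h(p,q)=\sqrt{|pq|^2+\epsilon}.\tag{1}$$

All instances are assumed to be *fully chained*: a path of positive weights leads from each new facility to an existing one. The word *optimal* always refers to (1).

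For $X=\mathbb R^d$, Eyster, White and Wierwille (1973) proposed the HAP as an extension of the methods of Weiszfeld (1937) and Miehle (1958). Ostresh (1977) obtained descent for small $\epsilon$, and Morris (1981) obtained convergence when the facilities move one at a time. Rosen and Xue (1993) established descent and convergence of the simultaneous procedure for every $\epsilon>0$.

As Section 1 shows, moving one facility at a time gives descent in any metric space. To handle simultaneous moves, Rosen and Xue use their inequality (16): the sum of the squared diagonals of a quadrilateral is at most the sum of its squared sides. Fifteen years later, Berg and Nikolaev (2008) proved that this very inequality characterizes the CAT(0) spaces among geodesic spaces. This raises a question. Is nonpositive curvature needed only for that proof, or does the algorithm itself need it?

Sufficient conditions are known for related algorithms. Jost (1994) studied simultaneous averaging for a quadratic energy in nonpositively curved spaces. Gaster, Loustau and Monsaingeon (2018) proved convergence of a discrete version in negatively curved manifolds. Jost and Todjihounde (2007) dispensed with nonpositive curvature by updating the two sides of a bipartite graph in turn. Bergmann et al. (2016) proved convergence in complete CAT(0) spaces of a reweighting method that solves the entire coupled least squares problem at each step. We know of no converse for any of these algorithms.

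The theorem of Berg and Nikolaev does not supply a converse directly. The decrease of $f$ is the sum of a quadrilateral term, a variance term and a nonnegative gain from reweighting, and descent controls only the sum. The characterizations of Foertsch, Lytchak and Schroeder (2007) and Kell (2016) assume that the distance is convex, and that of Xu (2026) assumes the Ptolemy inequality. Neither property is given here.

In this paper, we prove that descent alone, for a single $\epsilon>0$ and four new facilities, forces a complete geodesic space to be CAT(0). We assume no smoothness, local compactness, or uniqueness or extendability of geodesics. We also extend the Rosen–Xue theorems to all complete CAT(0) spaces, with an explicit linear rate. Finally, we show that convergence characterizes CAT(0) among finite-dimensional normed spaces, complete Riemannian manifolds and finite networks.

Section 1 states the HAP in a metric space. Section 2 proves descent and convergence in CAT(0) spaces. Section 3 proves that descent implies CAT(0). Section 4 constructs the instances on which convergence fails.

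## 1. THE HAP IN A METRIC SPACE

Given a configuration $x$, define $c_{jk}=v_{jk}/h(x_j,x_k)$ and, for $j\le n$,

$$Q_j(z)=\sum_kc_{jk}|zx_k|^2,\qquad C_j=\sum_kc_{jk}.$$

We call $y$ a *successor* of $x$ if $y_j$ minimizes $Q_j$ for every $j\le n$.

**Algorithm HAP**

**STEP 0.** Select $x^0\in X^n$ and put $s:=0$.

**STEP 1.** Let $x^{s+1}$ be a successor of $x^s$.

**STEP 2.** Stop if no facility has moved. Otherwise increase $s$ by one and return to Step 1.

A sequence that stops is regarded as constant thereafter. In $\mathbb R^d$ we have $y_j=\sum_kc_{jk}x_k/C_j$, which is the original HAP. Elsewhere the step need not have a closed form. In particular, it is not the coordinatewise formula often used for $l_p$ distances.

For a given $\epsilon$, the HAP is a *descent algorithm in $X$* if, in every instance, $f(y)\le f(x)$ whenever $y$ is a successor of $x$. For any two configurations, with $c_{jk}$ computed at $x$,

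$$2f(y)-2f(x)=\sum_{j<k}c_{jk}\Big[|y_jy_k|^2-|x_jx_k|^2-\big(h(y_j,y_k)-h(x_j,x_k)\big)^2\Big].\tag{2}$$

If only facility $j$ moves, the right side is at most $Q_j(y_j)-Q_j(x_j)$. Hence the Gauss–Seidel HAP never increases $f$ in any metric space. It also follows that an optimal configuration is a successor of itself.

We will construct instances with two devices. First, the coefficients $c_{jk}$ at a given $x$ can be prescribed, by taking $v_{jk}=c_{jk}h(x_j,x_k)$. Second, if $y_j$ minimizes $Q_j$, we can add an existing facility at $y_j$ and link it to facility $j$ with an arbitrarily small positive weight. Then $j$ is chained and $y_j$ is the only minimizer. We call this *pinning* $j$ at $y_j$. None of our negative results will depend on how ties are broken.

A *geodesic* is a path of constant speed, possibly zero, whose length is the distance between its ends. A space is *geodesic* if any two points are joined by one. A geodesic space is *CAT(0)* if $|o\gamma(t)|^2-t^2$ is convex for every point $o$ and every unit speed geodesic $\gamma$.

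A normed space is CAT(0) exactly when its norm comes from an inner product, and a network exactly when it is a tree. A complete Riemannian manifold is CAT(0) exactly when it is simply connected and has nonpositive sectional curvature (Bridson and Haefliger 1999). Manifolds and networks are taken to be connected, and a network includes the points of its edges.

## 2. DESCENT AND GLOBAL CONVERGENCE IN CAT(0) SPACES

In this section, $X$ is a complete CAT(0) space. The following facts are standard (Sturm 2003, Bačák 2014).

**Proposition 1.** *(a) Each $Q_j$ has a unique minimizer $y_j$, and $Q_j(z)\ge Q_j(y_j)+C_j|y_jz|^2$ for all $z$.*

*(b) (Reshetnyak's inequality.) For all $p,q,r,s\in X$,*

$$|pr|^2+|qs|^2\le|qr|^2+|sp|^2+2|pq|\,|rs|.\tag{3}$$

*(c) The function $|\alpha(t)\beta(t)|$ is convex for any geodesics $\alpha,\beta$. The projection onto a nonempty closed convex set is nonexpansive. A set and its closed convex hull have the same diameter.*

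The next proof follows the scheme of Rosen and Xue.

**Theorem 1.** *Let $X$ be a complete CAT(0) space, let $y$ be the successor of $x$, and put*

$$\delta_j=|x_jy_j|,\qquad \Gamma=\sum_{j\le n}\big[Q_j(x_j)-Q_j(y_j)-C_j\delta_j^2\big].$$

*Then $\Gamma\ge0$ and*

$$2f(x)-2f(y)\ge\Gamma+\sum_{j<k}c_{jk}(\delta_j-\delta_k)^2.\tag{4}$$

**Proof.** Proposition 1(a) gives $\Gamma\ge0$. Since the existing facilities do not move,

$$\Gamma=\sum_{j<k}c_{jk}\big[2|x_jx_k|^2-|y_jx_k|^2-|x_jy_k|^2-\delta_j^2-\delta_k^2\big].$$

By (3) for $(x_j,y_j,x_k,y_k)$, the bracket is at most $|x_jx_k|^2-|y_jy_k|^2-(\delta_j-\delta_k)^2$. Now apply (2). ∎

For a real vector $\xi$ with $\xi_k=0$ for $k>n$, let $\|\xi\|^2=\sum_{j,k}v_{jk}\xi_j^2$. Let $\lambda$ be the minimum of $\sum_{j<k}v_{jk}(\xi_j-\xi_k)^2$ over such vectors with $\|\xi\|=1$. Full chaining gives $\lambda>0$, and a vector with one nonzero entry gives $\lambda\le1$.

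**Theorem 2.** *In a complete CAT(0) space, $f$ has a unique minimizer $x^*$, and the HAP converges to it from every $x^0$. If $D$ is the diameter of $\{x^0_1,\ldots,x^0_n,a_1,\ldots,a_m\}$, then*

$$f(x^s)-f(x^*)\le\Big[1-\frac18\Big(\frac{\lambda\epsilon}{D^2+\epsilon}\Big)^2\Big]^s\big(f(x^0)-f(x^*)\big).\tag{5}$$

**Proof.** Let $H$ be the closed convex hull of these $n+m$ points. Projection onto $H$ shows that the iterates stay in $H^n$, and that $f$ has the same infimum over $H^n$ as over $X^n$. Put $R=\sqrt{D^2+\epsilon}$ and $\mu=\epsilon/R^3$.

Take $x,z\in H^n$. Let $\rho_j=|x_jz_j|$, and let $\bar x_j$ be the midpoint of $x_j$ and $z_j$. Applying the CAT(0) inequality in each variable and then (3) gives the familiar estimate (compare Korevaar and Schoen 1993)

$$|\bar x_j\bar x_k|^2\le\tfrac12|x_jx_k|^2+\tfrac12|z_jz_k|^2-\tfrac14(\rho_j-\rho_k)^2.$$

The function $\sqrt{r^2+\epsilon}-\mu r^2/2$ is convex and nondecreasing on $[0,D]$. With Proposition 1(c), this gives

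$$f(\bar x)\le\tfrac12f(x)+\tfrac12f(z)-\tfrac18\mu\lambda\|\rho\|^2.$$

Minimizing sequences in $H^n$ are therefore Cauchy, so a minimizer $x^*\in H^n$ exists. The same estimate on larger convex sets shows that it is unique. From now on take $z=x^*$. Then

$$f(x)-f(x^*)\ge\tfrac14\mu\lambda\|\rho\|^2.\tag{6}$$

Next, $h(x_j,x_k)h(z_j,z_k)\ge|x_jx_k|\,|z_jz_k|+\epsilon$, while (3) gives

$$2|x_jx_k|\,|z_jz_k|\ge|x_jz_k|^2+|x_kz_j|^2-\rho_j^2-\rho_k^2.$$

Summing with the coefficients $c_{jk}$, we obtain

$$2f(z)-2f(x)\ge\sum_{j\le n}\big[Q_j(z_j)-Q_j(x_j)-C_j\rho_j^2\big].$$

Let $y$ be the successor of $x$. By Proposition 1(a), $Q_j(z_j)\ge Q_j(y_j)+C_j(\rho_j-\delta_j)^2$. Since $c_{jk}\le v_{jk}/\sqrt\epsilon$, it follows that

$$2f(x)-2f(x^*)\le\Gamma+\frac{2\|\rho\|\|\delta\|}{\sqrt\epsilon}\le\Gamma+\frac{\mu\lambda}4\|\rho\|^2+\frac{4\|\delta\|^2}{\epsilon\mu\lambda}.$$

Using (6), and then (4) with $c_{jk}\ge v_{jk}/R$, we get

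$$f(x)-f(x^*)\le\frac{4R^4}{\epsilon^2\lambda^2}\Big(\Gamma+\frac\lambda R\|\delta\|^2\Big)\le\frac{8R^4}{\epsilon^2\lambda^2}\big(f(x)-f(y)\big).$$

This proves (5), and (6) then gives $x^s\to x^*$. ∎

## 3. NECESSITY OF THE CAT(0) CONDITION FOR DESCENT

In this section, $X$ is a complete geodesic space and $\epsilon>0$ is fixed. Lemmas 1–5 assume the following weak form of descent.

**(A)** *If $n=m=4$ and $y$ is the only successor of $x$, then $f(y)\le f(x)$.*

We first extract an inequality from a chain of four facilities. Within a small ball, we then deduce convexity of the squared distance, a first variation formula, and the CAT(0) inequality.

**Lemma 1.** *Let $p,q,r,s\in X$, $0<t<1$ and $K=(1-t)/t$. Let $q'$ lie at fraction $t$ of a geodesic from $p$ to $r$, and $r'$ at fraction $t$ of a geodesic from $s$ to $q$.*

*(a) The number $h(q,q')$ is at most a weighted mean of $h(q,p)$ and $h(q,r)$ with positive weights.*

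*(b) We have*

$$\begin{aligned}K\big(|qq'|^2-|qp|^2\big)&+K\big(|rr'|^2-|rs|^2\big)+|q'r'|^2-|qr|^2\\&\le t\big(|pr|^2+|qs|^2\big)+\big(h(q',r')-h(q,r)\big)^2.\end{aligned}\tag{7}$$

**Proof.** Take $x=(p,q,r,s)$ with $c_{12}=c_{34}=K$, $c_{23}=1$ and no other links. For every $z$,

$$K|zp|^2+|zr|^2\ge(1-t)(|zp|+|zr|)^2\ge(1-t)|pr|^2,$$

with equality at $q'$. So $q'$ minimizes $Q_2$, and likewise $r'$ minimizes $Q_3$. Thus $y=(q,q',r',r)$ is a successor. Pin each facility $j$ at $y_j$, apply (A), and let the pinning weights tend to zero. This shows that the right side of (2), summed over the three links, is nonpositive. Since

$$K\big(h(q,q')-h(q,p)\big)^2\le Kt^2|pr|^2\le t|pr|^2,$$

and similarly for the link between facilities 3 and 4, we obtain (7).

For (a), take $c_{34}=0$ and $y=(q,q',q,r)$ instead. The same argument gives

$$Kh(q,p)\big[h(q,q')-h(q,p)\big]+h(q,r)\big[h(q,q')-h(q,r)\big]\le0.\qquad∎$$

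By part (a), a ball contains every geodesic between two of its points. Fix a ball $B$ of radius $\sqrt\epsilon/4$. All points and geodesics in Lemmas 2–5 lie in $B$.

For geodesics $\alpha,\beta$, put $G(a,b)=|\alpha(a)\beta(b)|^2$. This function is Lipschitz, so it is differentiable almost everywhere. We denote its partial derivatives by $G_1$ and $G_2$.

**Lemma 2.** *Fix real $u,w$, and let $\Delta=G(a,b+w)-G(a+u,b)$. For almost all $(a,b)$ at which the terms are defined,*

$$\Delta+uG_1(a,b)-wG_2(a+u,b+w)\le\frac{\Delta^2}{4\epsilon}.\tag{8}$$

*In the sense of distributions,*

$$(u\partial_1+w\partial_2)^2G\ge-\frac{(uG_1-wG_2)^2}{2\epsilon}.\tag{9}$$

**Proof.** In (7), take $p=\alpha(a)$, $r=\alpha(a+u)$, $q=\beta(b)$ and $s=\beta(b+w)$, with $q'$ on $\alpha$ and $r'$ on $\beta$. As $t\to0$, the left side tends to the left side of (8). The right side tends to $(h(p,s)-h(q,r))^2\le\Delta^2/(4\epsilon)$.

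Now replace $(u,w)$ by $(\theta u,\theta w)$ in (8), divide by $\theta^2$, and let $\theta\to0$. By Taylor's formula, applied to a test function, the left side tends to $-\frac12(u\partial_1+w\partial_2)^2G$ as a distribution. The right side tends boundedly and almost everywhere to $(uG_1-wG_2)^2/(4\epsilon)$. ∎

The right side of (9) comes from the gain due to reweighting in (2). The next lemma removes it by magnifying thin strips.

**Lemma 3.** *For geodesics $\sigma,\sigma':[0,1]\to B$, let $\ell(t)=|\sigma(t)\sigma'(t)|$. Then $\ell^2$ is convex.*

**Proof.** It suffices to prove the midpoint inequality for every pair of geodesics. Suppose that

$$\ell(\tfrac12)^2>\tfrac12\ell(0)^2+\tfrac12\ell(1)^2.\tag{10}$$

*Selecting a thin strip.* Divide a geodesic from $\sigma(0)$ to $\sigma'(0)$, and one from $\sigma(1)$ to $\sigma'(1)$, into $N$ equal parts. Join corresponding division points by geodesics, the first being $\sigma$ and the last $\sigma'$. By the triangle inequality, there are two consecutive ones, $\sigma_N$ and $\sigma_N'$, such that $\psi_N(t)=N^2|\sigma_N(t)\sigma'_N(t)|^2$ satisfies

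$$\psi_N(0)=\ell(0)^2,\qquad\psi_N(1)=\ell(1)^2,\qquad\psi_N(\tfrac12)\ge\ell(\tfrac12)^2.$$

Let $L_N,L_N'$ be their lengths, and put $\kappa_N=(L_N+L'_N)^2/\epsilon\le1$. For this pair, $|G_1|\le2L_N\sqrt G$ and $|G_2|\le2L_N'\sqrt G$. So (9) gives $(\partial_1+\partial_2)^2G\ge-2\kappa_NG$. Since $G$ is continuous, this inequality also holds along the diagonal, and

$$\psi_N(t)\le(1-t)\ell(0)^2+t\ell(1)^2+\kappa_Nt(1-t)\max\psi_N.\tag{11}$$

Hence the $\psi_N$ are uniformly bounded. By (10) and (11), $\kappa_N$ is bounded away from zero. Also $N|L'_N-L_N|\le\ell(0)+\ell(1)$. Along a subsequence, $L_N\to L>0$ and $z_N=N(L_N'-L_N)\to z_\infty$.

*Passing to a limit.* Reparametrize $\sigma_N$ and $\sigma'_N$ by arc length, let $G$ now refer to this parametrization, and put

$$g_N(a,z)=N^2G(a,a+z/N).$$

For large $N$, this is defined on any given compact subset of $(0,L)\times\mathbb R$. We have $\psi_N(t)=g_N(tL_N,tz_N)$. The triangle inequality therefore gives a constant $C$ with

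$$\big|\sqrt{g_N(a,z)}-|z|\big|\le C.\tag{12}$$

Observe that $NG_2=\partial_zg_N$ and $NG_1=N^{-1}\partial_ag_N-\partial_zg_N$, and that $|G_i|\le2\sqrt G\le\sqrt\epsilon$. Taking $(u,w)=(1,1)$ and $(0,1)$ in (9) gives

$$\partial_a^2g_N\ge-\frac{(N^{-1}\partial_ag_N-2\partial_zg_N)^2}{2\epsilon}\ge-\frac{8g_N}\epsilon,\qquad\partial_z^2g_N\ge-1.\tag{13}$$

On compact sets, the $g_N$ are thus uniformly bounded and uniformly semiconvex in each variable. So they are locally uniformly Lipschitz, and a subsequence converges locally uniformly to a function $g$.

*Identifying the limit.* Put $u=w=\zeta/N$ in (8) and multiply by $N^2$. Since $N^2\Delta$ is locally bounded, the right side tends to zero. In the sense of distributions, we obtain

$$g(a,z+\zeta)-g(a,z-\zeta)-2\zeta\,\partial_zg(a,z)\le0\qquad\text{for every real }\zeta.$$

The left side is odd in $\zeta$, so it vanishes. Hence $\partial_z^3g=0$. By (12), there are continuous functions $\tau,\omega$ with

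$$g(a,z)=(z-\tau(a))^2+\omega(a).$$

Let $a<a'$ and $z>0$. Compare the segment $\sigma_N([a,a'])$ with the segments $\sigma'_N([a+z/N,\,a'-z/N])$ and $\sigma'_N([a-z/N,\,a'+z/N])$. Their lengths differ from its length by $2z/N$, so the triangle inequality gives

$$\sqrt{g(a,z)}+\sqrt{g(a',-z)}\ge2z,\qquad\sqrt{g(a,-z)}+\sqrt{g(a',z)}\ge2z.$$

Letting $z\to\infty$ yields $\tau(a')\ge\tau(a)$ and $\tau(a)\ge\tau(a')$. Thus $\tau$ is constant.

The functions $g_N+z^2/2$ are convex in $z$, and their limit is differentiable in $z$. Hence $\partial_zg_N\to2(z-\tau)$ almost everywhere and locally boundedly. The first inequality in (13) now gives

$$\omega''(a)\ge-8(z-\tau)^2/\epsilon$$

as distributions on $(0,L)\times\mathbb R$. Concentrating the test functions near $z=\tau$ shows that $\omega$ is convex.

Consequently $\psi(t)=\lim\psi_N(t)=(tz_\infty-\tau)^2+\omega(tL)$ is convex on $(0,1)$. By (11),

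$$\ell(\tfrac12)^2\le\psi(\tfrac12)\le\tfrac12\psi(t)+\tfrac12\psi(1-t)\le\tfrac12\ell(0)^2+\tfrac12\ell(1)^2+O(t).$$

As $t\to0$, this contradicts (10). ∎

In particular, there is only one geodesic $\gamma_{pr}:[0,1]\to B$ from $p$ to $r$. Define

$$\langle p;q,r\rangle=-\frac12\,\frac d{dt}\Big|_{t=0+}|q\gamma_{pr}(t)|^2.$$

The derivative exists by Lemma 3. In Euclidean space, $\langle p;q,r\rangle$ is the inner product of $q-p$ and $r-p$. By definition, $\langle p;q,\gamma_{pr}(t)\rangle=t\langle p;q,r\rangle$.

**Lemma 4.** *We have $\langle p;q,r\rangle=\langle p;r,q\rangle$. Moreover, if $\ell(t)=|\gamma_{pP}(t)\gamma_{sS}(t)|$, then*

$$(\ell^2)'(0+)=-2\langle p;P,s\rangle-2\langle s;S,p\rangle.\tag{14}$$

**Proof.** Apply (7) with $q=\gamma_{pP}(\delta)$, $r=\gamma_{sS}(\delta)$ and $t=\delta^{3/2}$, and let $\delta\to0$. Lemma 3 gives

$$|q'\gamma_{ps}(t)|\le\sqrt t\,|rs|=O(\delta^{7/4})=o(t).$$

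Since $q$ lies on the geodesic from $p$ to $P$, we have $|qq'|-|qp|\ge|Pq'|-|Pp|$. Therefore

$$|qq'|^2-|qp|^2\ge2\delta|Pp|\big(|Pq'|-|Pp|\big)=-2\delta t\langle p;P,s\rangle+o(\delta t).$$

The same reasoning applies to $|rr'|^2-|rs|^2$. Furthermore, $|q'r'|^2=\ell(0)^2+O(t)$, $|qr|=\ell(\delta)$, and the right side of (7) is $O(t+\delta^2)=o(\delta)$. Dividing (7) by $\delta$ proves the inequality "$\ge$" in (14).

For $S=s$, this inequality reads $\langle p;s,P\rangle\le\langle p;P,s\rangle$. The three points are arbitrary, so symmetry follows.

Finally, let $o$ be the midpoint of $p$ and $s$. Then

$$\ell(t)^2\le2|o\gamma_{pP}(t)|^2+2|o\gamma_{sS}(t)|^2,$$

with equality at $t=0$. So $(\ell^2)'(0+)\le-4\langle p;o,P\rangle-4\langle s;o,S\rangle$. By symmetry and homogeneity, this bound is the right side of (14). ∎

**Lemma 5.** *The ball $B$ is CAT(0).*

**Proof.** We first pass from $\ell^2$ to $\ell$. Let $\ell$ be as in Lemma 4, and suppose that $a_0=|ps|$ and $b_0=|PS|$ are positive. Let $\alpha$ run from $p$ to $s$ and $\beta$ from $P$ to $S$, both at unit speed. For small $u>0$, put

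$$\Phi(a,b)=G(a+u,b+u)-G(a,b).$$

The geodesic from $\alpha(a)$ to $\beta(b)$ and the geodesic from $\alpha(a+u)$ to $\beta(b+u)$ are at distance $u$ at both ends. By Lemma 3, their squared distance has a nonpositive initial derivative. By (14), this derivative equals $uG_1(a,b)-uG_1(a+u,b+u)$ for almost all $(a,b)$. Hence $\partial_1\Phi\ge0$ almost everywhere. Exchanging $\alpha$ and $\beta$ gives $\partial_2\Phi\ge0$. Since $\Phi$ is Lipschitz,

$$G(u,u)-G(0,0)\le G(a_0,b_0)-G(a_0-u,b_0-u).$$

Divide by $u$ and let $u\to0$. Applying Lemma 4 at the two ends of $\alpha$ and $\beta$, and rearranging, we get

$$-\frac{\langle p;P,s\rangle+\langle s;S,p\rangle}{a_0}\le\frac{\langle P;p,S\rangle+\langle S;s,P\rangle}{b_0}.$$

By (14), this says that $\ell'(0+)\le\ell'(1-)$.

Now take $p\ne s$ and any $o\in B$, and let $\ell(t)=|\gamma_{po}(t)\gamma_{so}(t)|$. Let $t^*\le1$ be its first zero. The preceding result, applied on $[0,t]$, gives $\ell'(t-)\ge\ell'(0+)$ for $0<t<t^*$. Integration gives $\ell'(0+)\le-\ell(0)/t^*\le-\ell(0)$. By (14),

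$$\langle p;o,s\rangle+\langle s;o,p\rangle\ge|ps|^2.$$

For a unit speed geodesic $\gamma$ and the convex function $\varphi(a)=|o\gamma(a)|^2$, this reads $\varphi'(a'-)-\varphi'(a+)\ge2(a'-a)$ for $a<a'$. Hence $\varphi(a)-a^2$ is convex. ∎

**Theorem 3.** *Let $X$ be a complete geodesic space, and fix any $\epsilon>0$. The HAP is a descent algorithm in $X$ if and only if $X$ is CAT(0). If $X$ is not CAT(0), there is an instance with $n=m=4$ in which some $x$ has a unique successor $y$ and $f(y)>f(x)$.*

**Proof.** In view of Theorem 1, it suffices to show that (A) implies CAT(0). By Lemma 5, every ball of radius $\sqrt\epsilon/4$ is CAT(0). The Cartan–Hadamard theorem states that the universal cover of a complete, connected, locally CAT(0) space is CAT(0) in the induced length metric (Bridson and Haefliger, Theorem II.4.1). It remains to show that $X$ is simply connected.

Otherwise, a geodesic between two distinct lifts of a point $o$ projects to a nonconstant loop at $o$ that is locally geodesic. Let $q'$ be the first point of the loop at which the distance from $o$ is greatest. Take $p$ slightly before $q'$ and $r$ slightly after it, so that the arc between them is a geodesic. Then $h(o,p)<h(o,q')$ and $h(o,r)\le h(o,q')$. This contradicts Lemma 1(a). ∎

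## 4. FAILURE OF GLOBAL CONVERGENCE IN OTHER SPACES

An algorithm may converge without descending. We now show that, in the usual settings of location theory, the HAP loses convergence as well. The main case is that of a smooth norm. There $f$ is convex and differentiable and every fixed point is optimal, so we construct an oscillation.

Let $X$ be a finite-dimensional normed space with dual $X^*$. Put $\nu(z)=\|z\|^2/2$ and $c(z)=(\|z\|^2+\epsilon)^{-1/2}$. The norm is *smooth* if $\nu$ is differentiable. In that case $J=\nabla\nu$ is continuous and homogeneous, is odd, and maps $X$ onto $X^*$. The next lemma rests on the classical comparison of Birkhoff and isosceles orthogonality (see Amir 1986).

**Lemma 6.** *If the norm is smooth and not Euclidean, there is a $u\ne0$ such that every element of $X^*$ is a nonnegative combination of the vectors*

$$F(M)=\big(c(M+2u)-c(M-2u)\big)J(M),\qquad M\in X.$$

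**Proof.** Otherwise, for each $u\ne0$ there is an $\eta\ne0$ with $\langle F(M),\eta\rangle\le0$ for all $M$. Equivalently,

$$\big(\|M+2u\|-\|M-2u\|\big)\langle J(M),\eta\rangle\ge0.$$

Replacing $M$ by $tM$ and letting $t\to\infty$ gives $\langle J(M),u\rangle\langle J(M),\eta\rangle\ge0$. Since $J$ is onto, $\eta$ is a positive multiple of $u$. Thus $\langle J(M),u\rangle>0$ implies $\|M+2u\|\ge\|M-2u\|$, for all $M$ and $u$. By continuity and a change of sign, $\|M+z\|=\|M-z\|$ for all $z\in\ker J(M)$.

So for every $M\neq 0$, the linear map that fixes $\ker J(M)$ and sends $M$ to $-M$ is an isometry. The linear isometries form a compact group, which preserves some inner product. For that inner product, the map is the orthogonal reflection along $M$. These reflections generate the orthogonal group, so the norm is Euclidean, a contradiction. ∎

**Theorem 4.** *Let $X$ be a finite-dimensional normed space that is not Euclidean, and let $\epsilon>0$. For some instance and initial point, the HAP sequence is uniquely determined, has period one or two, and contains no optimal configuration. If the norm is smooth, the period is two.*

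**Proof.** *Smooth norms.* Take $u$ from Lemma 6. We will let facility $j$ alternate between points $o_j-u$ and $o_j+u$, with linked new facilities always having opposite signs.

A point $z$ minimizes $Q_j$ exactly when $\sum_kc_{jk}J(x_k-z)=0$. Write this equation for the move to $o_j+u$ and for the move to $o_j-u$, and regard the pair as one equation in $X^*\times X^*$. Per unit weight, a linked new facility with $o_k-o_j=M$ contributes

$$e(M)=\big(c(M+2u)J(M),\ c(M-2u)J(M)\big).$$

An existing facility at $o_j+Z$ contributes

$$b(Z)=\big(c(Z+u)J(Z-u),\ c(Z-u)J(Z+u)\big).$$

We must make the contributions at each new facility sum to zero.

Let $\mathcal K$ be the convex cone generated by all the $b(Z)$. For $Z\ne0$, we have $b(tZ)\to(J(Z),J(Z))/\|Z\|$ as $t\to\infty$. So the closure of $\mathcal K$ contains every pair $(\phi,\phi)$. The relative interior $\operatorname{ri}\mathcal K$ is nonempty and is preserved by adding elements of the closure. Hence there is a $\phi_0\in X^*$ such that

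$$(\phi_0+\phi,\phi)\in\operatorname{ri}\mathcal K\qquad\text{for all }\phi\in X^*.\tag{15}$$

By Lemma 6, we can write $-\phi_0=\sum_{i=1}^rt_iF(M_i)$ with $t_i>0$.

Take one new facility for each subset $I$ of $\{1,\ldots,r\}$, with $o_I=\sum_{i\in I}M_i$. Link two subsets with weight $t_i$ when they differ only in the element $i$. Start facility $I$ at $o_I+(-1)^{|I|}u$.

The links at a given facility contribute $(\phi_+,\phi_-)=\sum_it_ie(\pm M_i)$, with signs depending on $I$. Since $F$ is even, $\phi_+-\phi_-=-\phi_0$. By (15), $-(\phi_+,\phi_-)\in\operatorname{ri}\mathcal K$. It is therefore a finite nonnegative combination of the $b(Z)$ in which $b(u)$ and $b(-u)$ have positive coefficients. Attach the corresponding existing facilities, with these coefficients as weights.

The contributions now cancel, and each new facility is pinned at both of its positions. The HAP therefore alternates between two distinct configurations, each the only successor of the other. Neither is a successor of itself, so neither is optimal.

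*Nonsmooth norms.* Let $\phi\ne\phi'$ be subgradients of $\nu$ at a point $M$. Take $x_1=0$, $x_2=M$ and $c_{12}=1$. The gradients of $\nu$ at its points of differentiability form a symmetric set that spans $X^*$. So there are such points $Z_i,Z_i'$ and positive coefficients with

$$\sum_ic_i\nabla\nu(Z_i)=-\phi,\qquad\sum_ic'_i\nabla\nu(Z'_i)=\phi'.$$

Link facility 1 to existing facilities at $Z_i$, and facility 2 to existing facilities at $M+Z'_i$, with these coefficients. Then $0\in\partial Q_j(x_j)$ for $j=1,2$. After pinning, $x$ is its own only successor. However, $z\mapsto f(x_1+z,x_2+z)$ has gradient $\phi-\phi'\ne0$ at $z=0$. So $x$ is not optimal. ∎

**Theorem 5.** *Let $X$ be a complete Riemannian manifold or a finite network, and suppose that $X$ is not CAT(0). For every sufficiently small $\epsilon>0$, some instance has a nonoptimal configuration that is its own only successor.*

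**Proof.** It suffices to find a nonoptimal $x$ that is a successor of itself, since pinning with small weights preserves nonoptimality.

If $X$ is not simply connected, it contains a nonconstant locally geodesic loop at some point $o$. Cut the loop into equal pieces so short that any two consecutive pieces form a geodesic. Put existing facilities at the two ends and new facilities at the cuts, and link consecutive facilities with weight one. Each new facility is a midpoint of its neighbors, so the configuration is a successor of itself. Moving all facilities to $o$ lowers $f$.

In the remaining case, $X$ is a manifold with a positive sectional curvature. Take a short segment tangent to a positively curved plane, and a parallel unit normal field along it that starts in that plane. Let $\alpha,\beta:[0,1]\to X$ be very short geodesics of equal length, centered at the two ends of the segment and tangent to this field. Each is the only geodesic between its ends, and the second variation formula gives

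$$|\alpha(\tfrac12)\beta(\tfrac12)|>\tfrac12|\alpha(0)\beta(0)|+\tfrac12|\alpha(1)\beta(1)|.\tag{16}$$

Let $x=(x_1,x_2)$ minimize

$$W\big(|x_1\alpha(0)|^2+|x_1\alpha(1)|^2+|x_2\beta(0)|^2+|x_2\beta(1)|^2\big)+|x_1x_2|^2.$$

Use the four ends as existing facilities and the five coefficients as the $c_{jk}$. Then $x$ is a successor of itself for every $\epsilon$. As $\epsilon\to0$, the objective tends pointwise to

$$f_0(y)=\sum_{j<k}c_{jk}|x_jx_k|\,|y_jy_k|.$$

By compactness and uniqueness of the two midpoints, $x\to(\alpha(\frac12),\beta(\frac12))$ as $W\to\infty$.

Put $a=|x_1\alpha(0)|/(|x_1\alpha(0)|+|x_1\alpha(1)|)$, and define $b$ likewise from $x_2$ and $\beta$. Then $\alpha(a)$ is no farther than $x_1$ from either end of $\alpha$, and similarly for $\beta(b)$. The terms of $f_0(\alpha(a+t),\beta(b+t))$ that involve existing facilities are affine in $t$. Take $t=\min\{a,1-a,b,1-b\}$ and $y^\pm=(\alpha(a\pm t),\beta(b\pm t))$. Then

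$$\tfrac12f_0(y^+)+\tfrac12f_0(y^-)-f_0(x)\le|x_1x_2|\Big(\tfrac12|y_1^+y_2^+|+\tfrac12|y_1^-y_2^-|-|x_1x_2|\Big).$$

As $W\to\infty$, the numbers $a,b,t$ tend to $\frac12$. By (16), the right side is negative for large $W$. Fix such a $W$. Then $x$ is not optimal for any sufficiently small $\epsilon$. ∎

**Corollary 1.** *Let $X$ be a finite-dimensional normed space, a complete Riemannian manifold, or a finite network. The HAP converges to an optimal configuration for every $\epsilon>0$, every instance and every initial point if and only if $X$ is, respectively, Euclidean, simply connected with nonpositive sectional curvature, or a tree.*

**Proof.** Combine Theorems 2, 4 and 5. ∎

In summary, the descent property found by Rosen and Xue is equivalent to the CAT(0) condition among all complete geodesic spaces. We have proved the corresponding equivalence for global convergence only within the three classes of Corollary 1. Whether it extends to all locally compact complete geodesic spaces is left open.

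## REFERENCES

Amir, D. 1986. *Characterizations of Inner Product Spaces.* Birkhäuser, Basel.

Bačák, M. 2014. *Convex Analysis and Optimization in Hadamard Spaces.* De Gruyter, Berlin.

Berg, I. D., and I. G. Nikolaev. 2008. Quasilinearization and Curvature of Aleksandrov Spaces. *Geom. Dedicata* **133**, 195–218.

Bergmann, R., R. H. Chan, R. Hielscher, J. Persch and G. Steidl. 2016. Restoration of Manifold-Valued Images by Half-Quadratic Minimization. *Inverse Probl. Imaging* **10**, 281–304.

Bridson, M. R., and A. Haefliger. 1999. *Metric Spaces of Non-Positive Curvature.* Springer, Berlin.

Eyster, J. W., J. A. White and W. W. Wierwille. 1973. On Solving Multifacility Location Problems Using a Hyperboloid Approximation Procedure. *AIIE Trans.* **5**, 1–6.

Foertsch, T., A. Lytchak and V. Schroeder. 2007. Non-Positive Curvature and the Ptolemy Inequality. arXiv:0705.1042.

Gaster, J., B. Loustau and L. Monsaingeon. 2018. Computing Discrete Equivariant Harmonic Maps. arXiv:1810.11932.

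Jost, J. 1994. Equilibrium Maps Between Metric Spaces. *Calc. Var.* **2**, 173–204.

Jost, J., and L. Todjihounde. 2007. Harmonic Nets in Metric Spaces. arXiv:0708.2806.

Kell, M. 2016. Symmetric Orthogonality and Non-Expansive Projections in Metric Spaces. arXiv:1604.01993.

Korevaar, N. J., and R. M. Schoen. 1993. Sobolev Spaces and Harmonic Maps for Metric Space Targets. *Comm. Anal. Geom.* **1**, 561–659.

Miehle, W. 1958. Link-Length Minimization in Networks. *Opns. Res.* **6**, 232–243.

Morris, J. G. 1981. Convergence of the Weiszfeld Algorithm for Weber Problems Using a Generalized "Distance" Function. *Opns. Res.* **29**, 37–48.

Ostresh, L. M. 1977. The Multifacility Location Problem: Applications and Descent Theorems. *J. Regional Sci.* **17**, 409–419.

Rosen, J. B., and G. L. Xue. 1993. On the Convergence of a Hyperboloid Approximation Procedure for the Perturbed Euclidean Multifacility Location Problem. *Opns. Res.* **41**, 1164–1171.

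Sturm, K.-T. 2003. Probability Measures on Metric Spaces of Nonpositive Curvature. *Contemp. Math.* **338**, 357–390.

Weiszfeld, E. 1937. Sur le Point Pour Lequel la Somme des Distances de n Points Donnés Est Minimum. *Tôhoku Math. J.* **43**, 355–386.

Xu, Z.-F. 2026. Ptolemy Inequalities and Upper Curvature Bounds. arXiv:2612.32609.
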